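# BOUNDING THE 1-NORM ON A PROJECTED POLYTOPE IS HARDER THAN BOUNDING THE 2-NORM, UNDER RANDOMIZED ETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how tightly the largest norm of $r$ linear functions on an explicitly given polytope can be bounded in polynomial time. Factors polylogarithmic in the input length are ignored, and all lower bounds assume the randomized exponential time hypothesis (ETH). For the 2-norm, one linear program gives ratio $r^{1/4}$. The main result is that for the 1-norm, ratio $r^{2/5-\varepsilon}$ is impossible. For norms given by the vertices of their unit ball, the optimal exponent is exactly $1/2$. For the 1-norm gap problem of detecting a corner of an enclosing cube, it is exactly $1/3$. The hard polytopes have many more variables than $r$. The exponent of the unrestricted 1-norm problem is left between $2/5$ and $1/2$.

AMS Subject Classifications: 68Q17, 90C05, 90C26.

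Key Words: Norm maximization, computable bounds, hardness of approximation, polytopes.

## 1. Introduction

A bound on the solutions of a system of linear inequalities is useful only if it is reasonably tight. Let

$$X:=\{x\in R^n \mid Ax\ge b\} \tag{1.1}$$

be nonempty and bounded, with $m$ rational inequalities, and let $C$ be a rational $r\times n$ matrix. We consider

$$\nu:=\max_{x\in X}\|Cx\|, \tag{1.2}$$

and write $\nu_p$ when the norm is the $p$-norm. The matrix $C$ may, for instance, select the variables of interest. A *bound with ratio $\gamma$* is a number $U$ with $\nu\le U\le\gamma\nu$.

For $C=I$, Mangasarian and Shiau [14] proved that (1.2) is NP-hard for finite $p$ and easy for $p=\infty$. They also obtained an upper bound from one linear program, with no guarantee on its ratio. Hardness was later extended to parallelotopes [3] and to approximation [5]; see [2] for recent work on the Euclidean case. The published hardness results for (1.2) that we know of give no polynomial ratio.

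Earlier work gives no reason to think that the 1-norm is harder than the 2-norm. With the dimension as parameter, the exact problem is fixed-parameter tractable for $p=1$ and W[1]-hard for $p=2$ [13]. For bodies given by an oracle, the best ratio for both norms is the square root of the dimension, up to logarithms [6]. We shall show that for explicit polytopes the two norms separate, and that the 1-norm is the harder one.

Let $\ell$ be the input length. An exponent $\alpha$ is *attainable* if, for some constant $c$, a randomized polynomial time algorithm finds a bound with ratio $c\,r^\alpha(\log \ell)^c$ with probability at least $2/3$. Our lower bounds assume the randomized form of the hypothesis of [11]:

**(rETH)** For some $\delta>0$, no bounded-error algorithm decides 3-satisfiability on $N$ variables in time $O(2^{\delta N})$.

The unit ball of the $\infty$-norm has few facets, while that of the 1-norm has few vertices. We therefore also treat the norm $\|\cdot\|_V$ with unit ball $\operatorname{conv}(V\cup -V)$, where the finite spanning set $V\subset R^r$ is part of the input. Table 1 gives the results.

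| Problem | Attainable exponent | Method | Exponents excluded under rETH |
| --- | --- | --- | --- |
| 1. $\infty$-norm [14] | 0 (exact) | $2r$ linear programs | |
| 2. 2-norm | $1/4$ | One linear program | |
| 3. Distinguish $\nu_1=r$ from small $\nu_1$, given $CX\subset[-1,1]^r$ | $1/3$ | One linear program | below $1/3$ |
| 4. 1-norm | $1/2$ | $4r$ linear programs | below $2/5$ |
| 5. Norm given by vertices | $1/2$ | Rounding, then $4r$ linear programs | below $1/2$ |

Table 1. Exponents of $r$ for bounding (1.2).

Two limitations should be stated. First, the lower bounds are in terms of $r$. In the hard instances $m$ and $n$ are superpolynomial in $r$, although $\log\ell\le(\log r)^{O(\log\log r)}$. We make no claim about the best ratio in terms of $n$ when $C=I$. Second, we have not closed the gap in row 4.

Section 2 proves the upper bounds, which are short and serve mainly for comparison. Section 3 constructs the polytope used in all the lower bounds. Section 4 treats the 1-norm and Section 5 treats norms given by vertices.

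## 2. Bounding $\max_{x\in X}\|Cx\|$

The first bound multiplies pairs of constraints, as in [17]. Its analysis uses random signs, as in [16]. Improvements of a similar kind for matrix norms appear in [10].

Let $\bar A$ have rows $a_0=(0,1)$ and $a_j=(A_j,-b_j)$, $1\le j\le m$. Put $\bar C=(C,0)$ and $\lambda=\sqrt{2\ln(2m+2)}$.

**2.1 Theorem.** The value of the linear program

$$U:=\max\{\operatorname{tr}(\bar CZ\bar C^T)\mid Z=Z^T,\ \bar AZ\bar A^T\ge0 \text{ entrywise},\ a_0Za_0^T=1\} \tag{2.1}$$

satisfies $\nu_2^2\le U\le\lambda\nu_1\nu_2$.

*Proof.* The left inequality follows by taking $Z=\bar x\bar x^T$ with $\bar x=(x,1)$, $x\in X$.

Since $X$ is nonempty and bounded, every $\xi$ with $\bar A\xi\ge0$ equals $\tau(x,1)$ for some $x\in X$, where $\tau=a_0\xi\ge0$. For feasible $Z$ we may thus write $Za_j^T=\pi_j(x_j,1)$ with $x_j\in X$ and $\pi_j\ge 0$.

Given $\sigma\in\{\pm1\}^r$, put $h=\max_j|\sigma^TCx_j|$ and $\xi^\pm=Z(ha_0^T\pm\bar C^T\sigma)$. Then $a_j\xi^\pm=\pi_j(h\pm\sigma^TCx_j)\ge0$. Hence $\xi^\pm=\tau^\pm(x^\pm,1)$ with $x^\pm\in X$ and $\tau^++\tau^-=2h$, and

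$$\sigma^T\bar CZ\bar C^T\sigma=\tfrac12\sigma^T\bar C(\xi^+-\xi^-)\le h\nu_1 .$$

Average over uniform $\sigma$. The left side becomes the trace, and the standard bound for a maximum of sums of random signs gives $Eh\le\lambda\nu_2$. □

**2.2 Corollary.** (i) $\sqrt U$ bounds $\nu_2$ with ratio $(\lambda^2r)^{1/4}$.

(ii) Let $CX\subset[-1,1]^r$. If $\nu_1=r$ then $U\ge r$, and if $\nu_1<(r/\lambda)^{2/3}$ then $U<r$.

*Proof.* For (i) use $\nu_1\le\sqrt r\,\nu_2$. For (ii) use this inequality and $\nu_2^2\le\nu_1$. □

**2.3 Proposition.** For $\|\cdot\|_V$, and in particular for the 1-norm, a bound with ratio $O(\sqrt{r\log(2r|V|)})$ can be found in randomized polynomial time.

*Proof.* After ellipsoidal rounding [12] we may assume that $\|v\|_2\le1$ on $V$ and that $\|y\|_V\le2\sqrt r\|y\|_2$ for all $y$. Take $r$ columns of a Hadamard matrix of order less than $2r$, multiply them by random signs, and call the resulting rows $h_i$. Orthogonality of the columns gives $\max_i|h_iy|\ge\|y\|_2$.

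By Hoeffding's inequality, with probability at least $0.9$ we have $|h_iv|\le\lambda':=\sqrt{2\ln(40r|V|)}$ for all $i$ and all $v\in V$. Then

$$\|y\|_V/(2\sqrt r)\le\max_i|h_iy|\le\lambda'\|y\|_V ,$$

and it suffices to maximize each $\pm h_iCx$ over $X$. □

## 3. A polytope attached to a formula

We encode assignments by polynomials, as in [1], and take consistent local distributions, as in [17]. Fix a 3-CNF formula on $N$ variables, with $N$ large. The parameters are integers $k\ge1$, $K\ge2$, $T\ge2$, $\Lambda\ge4$ and a number $\beta\in(0,1)$, subject to

$$K^{k+1}\le N^{1/4},\qquad \log_2(T/\beta)\le N^{1/4}. \tag{3.1}$$

Let $\mathbb F$ be the field of order $q=2^{\lceil N/K^{k+1}\rceil}\ge 2^{N^{3/4}}$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $t_0,\dots,t_k$ with degree less than $K$ in each variable. Thus $|\mathcal P|\le2^{2N}$.

A *hyperplane* is an equation $t_i=c$ with $c\in\mathbb F$. The restriction $P|_H$ is obtained by substitution, and $P$ *vanishes* on $H$ if the result is the zero polynomial. The same terms apply to intersections of hyperplanes.

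Fix distinct $c_1,\dots,c_K\in\mathbb F$ and let $B_j$ be the hyperplane $t_1=c_j$. By interpolation the restrictions $P|_{B_j}$ can be prescribed independently, and each consists of at least $N/K$ bits. Divide the variables of the formula into $K$ nearly equal blocks, and let $P|_{B_j}$ encode the values of block $j$.

A point $\mu$ of the polytope $X$ specifies, for each family $\mathcal H$ of at most $\Lambda$ hyperplanes, a probability distribution on the tuples $(P|_H)_{H\in\mathcal H}$, $P\in\mathcal P$. There are two linear requirements:

(i) The distribution for a subfamily is the corresponding marginal.

(ii) A tuple has probability zero if it falsifies a clause all of whose blocks $B_j$ belong to $\mathcal H$.

This polytope can be written down in time $2^{O(\Lambda N/K)}$. A polynomial encoding a satisfying assignment gives a point of $X$ consisting of point masses. If $X$ is empty, linear programming refutes the formula, so we assume it is not. We write $E_\mu$ for expectations involving at most $\Lambda$ hyperplanes.

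Next choose sets $\Omega_1,\dots,\Omega_k$, each of $T$ independent random field elements, and let $\Omega$ be their product. For $S\in\Omega$ and nonempty $I\subset\{1,\dots,k\}$, the *flat* $\Phi(S,I)$ is given by $t_i=S_i$, $i\in I$. The following property is of the kind used for maximally recoverable codes [9].

**3.1 Lemma.** With probability $1-o(1)$, each $\Omega_i$ has $T$ distinct elements and the following holds for every $I$. If $K^{|I|}$ points of $\prod_{i\in I}\Omega_i$ differ pairwise in every coordinate, then no nonzero polynomial in $(t_i)_{i\in I}$ of degree less than $K$ in each variable is zero at all of them.

*Proof.* The interpolation determinant is a polynomial of degree at most $kK^{k+1}$ in the coordinates of the points. It is nonzero, as evaluation at the points of $\{c_1,\dots,c_K\}^I$ shows. For each of the at most $2^kT^{kK^k}$ choices of indices, the coordinates are independent and uniform. By the Schwartz–Zippel lemma the failure probability is at most

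$$(2^kT^{kK^k}kK^{k+1}+kT^2)/q,$$

which is $o(1)$ by (3.1). □

We assume from now on that $\Omega$ has this property.

**3.2 Lemma.** If the formula is unsatisfiable, then for every $\mu\in X$ there is a hyperplane $G$ of the form $t_0=c$ on which every restriction has probability at most $2K/\sqrt q$.

*Proof.* Draw two independent samples from the distribution for $\{G,B_j\}$. Let $p_j(c)$ be the probability that they agree on $G$ and differ on $B_j$. Two distinct restrictions to $B_j$ agree on $B_j\cap G$ for fewer than $K$ values of $c$, and the marginal on $B_j$ does not depend on $c$. So $p_j(c)$ has average at most $K/q$. Choose $c$ with $\sum_jp_j(c)\le K^2/q$.

Suppose that some restriction $w$ to $G$ has probability greater than $2K/\sqrt q$. Conditionally on $w$, two independent samples on $B_j$ differ with probability less than $1/4$. Hence each $B_j$ has a value of conditional probability greater than $3/4$. Any three of these values occur together with positive probability, in the distribution for $G$ and the three blocks. By (ii) they define a satisfying assignment, a contradiction. □

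Call a restriction to a flat *heavy* if its probability under $\mu$ is at least $\beta$.

**3.3 Proposition.** Let the formula be unsatisfiable, and let $\mu$ and $G$ be as in Lemma 3.2. To each restriction $w$ to $G$, outside an exceptional set of probability at most $\beta$, one can assign a nonzero $Q_w(t_1,\dots,t_k)\in\mathcal P$ with this property: if $P|_G=w$ and $P|_\Phi$ is heavy, then $Q_w$ vanishes on the flat $\Phi$.

*Proof.* Say that $w$ *marks* $\Phi$ if $w$ agrees on $G\cap\Phi$ with some heavy restriction to $\Phi$. Let $Q_w$ be any nonzero member of $\mathcal P$, free of $t_0$, that vanishes on all marked flats. Call $w$ exceptional if there is none.

These polynomials form a space of dimension $K^k$. An exceptional $w$ is therefore determined by at most $K^k$ marked flats and their heavy restrictions. There are at most $(T+1)^k/\beta$ pairs consisting of a flat and a heavy restriction. By (3.1) the number of exceptional $w$ is $2^{O(N^{1/2}\log N)}$. Each has probability at most $2K\,2^{-N^{3/4}/2}$, so their total probability is less than $\beta$. □

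We now describe the flats on which a polynomial can vanish.

**3.4 Lemma.** Let $Q\in\mathcal P$ be nonzero. In (a) and (b), let $Q$ be free of $t_0$ and let $S$ be uniform in $\Omega$.

(a) $Q(S)=0$ with probability at most $kK/T$.

(b) Except with probability $2k^3K^4/T^2$, there is an index $i$ that belongs to every $I$ for which $Q$ vanishes on $\Phi(S,I)$.

(c) There are sets $E_i\subset\Omega_i$, of size bounded in terms of $k$ and $K$, with this property: if $Q$ vanishes on $\Phi(S,I)$, then $I'=\{i\in I\mid S_i\in E_i\}$ is nonempty and $Q$ vanishes on $\Phi(S,I')$.

*Proof.* Part (a) is the Schwartz–Zippel lemma.

(b) Call a nonzero polynomial *clean* if it has no factor $t_i-a$ with $a\in\Omega_i$. Write $Q$ as a product of such factors and a clean polynomial $Q_0$. Let $Q_i$ result from substituting $S_1,\dots,S_i$ in $Q_0$.

Suppose that $Q_{i-1}$ is clean, so that $Q_i\neq0$. For $j>i$, join $a\in\Omega_i$ to $a'\in\Omega_j$ if $Q_{i-1}$ vanishes on $t_i=a,\ t_j=a'$. This bipartite graph has all degrees less than $K$, since $Q_{i-1}$ is clean. It has no matching of size $K^2$, by Lemma 3.1 applied to each coefficient with respect to the other variables. By König's theorem it has at most $K^3$ edges. Thus $Q_i$ fails to be clean with probability at most $kK^3/T$.

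For $Q_0(S)=0$ to occur, some $Q_i$ must be the first that is not clean, and this nonzero polynomial must then be zero at the remaining coordinates. Hence

$$\Pr[Q_0(S)=0]\le k\cdot\frac{kK^3}{T}\cdot\frac{kK}{T}.$$

The probability that linear factors in two different variables are zero at $S$ is at most $(kK/T)^2$. Outside these two events, the only factor of $Q$ that can be zero at $S$ is $t_i-S_i$, for a single $i$. If $Q$ vanishes on $\Phi(S,I)$ then so does one of its factors, and therefore $i\in I$.

(c) Consider the maximal flats on which $Q$ vanishes. Suppose that more than $k!K^{k^2}$ of them have the same $I$. The sunflower lemma [7] then gives $K^k$ of them that agree on a proper subset $I_0\subset I$ and differ pairwise in every other coordinate of $I$. By Lemma 3.1, $Q$ becomes zero when the coordinates in $I_0$ alone are substituted. This contradicts maximality, or $Q\ne0$ if $I_0$ is empty. So the number of maximal flats is bounded. Let $E_i$ consist of the values that they prescribe for $t_i$. □

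## 4. The intractability of bounding $\max_{x\in X}\|Cx\|_1$

**4.1 Theorem.** Under rETH, no exponent less than $2/5$ is attainable for the 1-norm.

**4.2 Theorem.** Under rETH, for every $\varepsilon\in(0,1/3)$, no randomized polynomial time algorithm distinguishes $\nu_1=r$ from $\nu_1\le r^{2/3+\varepsilon}$. This holds even when $CX\subset[-1,1]^r$ and $\log\ell=r^{o(1)}$.

Both theorems come from one reduction. For an unsatisfiable formula, Lemma 3.4 leaves a point of $X$ two ways to influence a test located at a random $S$. It can control one hyperplane through $S$, with probability about $1/T$, or more than that, with probability about $1/T^2$. To pass from $1/3$ to $2/5$ we make the first way nearly worthless. We use a test whose conditional mean, given one hyperplane, is concentrated on a rare event.

Let $F_1,\dots,F_k$ be sets with union $\{1,\dots,s\}$, and let $\Gamma$ be the family of nonempty sets contained in some $F_i$. For uniform $\xi\in\{\pm1\}^s$ put

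$$y(\xi):=\sum_{\gamma\in\Gamma}\prod_{a\in\gamma}\xi_a,\qquad \kappa:=E|y|\ge1 .$$

For any function $y$ of random signs, let $y_D$ be its conditional expectation given the signs indexed by $D$. If $D\subset F_i$, then $y_D=\prod_{a\in D}(1+\xi_a)-1$. Consequently

$$y_\emptyset=0,\qquad E|y_D|\le2\ \text{ if } D\subset F_i,\qquad E|y_D|\le|\Gamma|^{1/2}\ \text{ for all } D. \tag{4.1}$$

Nevertheless $\kappa$ can be close to $2^{s/2}$ with few sets $F_i$. This is a form of the known fact that a short disjunctive normal form can have a large Fourier 1-norm; compare [15].

**4.3 Lemma.** For every $\eta\in(0,1/2)$ there is an even $s_0$ such that, for each multiple $s\ge2s_0$ of $s_0$, one can choose the $F_i$ with $k\le2^{s_0}s$ and $\kappa\ge2^{(1/2-\eta)s}$.

*Proof.* Let $\Gamma_0$ contain all subsets of $\{1,\dots,s_0\}$ of size less than $s_0/2$, and each subset of size $s_0/2$ independently with probability $1/2$. It is closed under taking subsets. Put $z=\sum_{\gamma\notin\Gamma_0}\prod_{a\in\gamma}\xi_a$.

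For fixed $\xi$, $z$ is a constant plus half a sum of $\binom{s_0}{s_0/2}$ independent signs. By symmetry and Khintchine's inequality, the mean of $|z|$ is at least $\frac14\binom{s_0}{s_0/2}^{1/2}$. For large $s_0$ we can therefore fix $\Gamma_0$ with $E|z|\ge2\cdot2^{(1/2-\eta)s_0}$.

Divide $\{1,\dots,s\}$ into $s/s_0$ groups of size $s_0$. Let each $F_i$ consist of a member of $\Gamma_0$ in one group, together with the whole of every other group. A set lies in no $F_i$ exactly when its part in every group is outside $\Gamma_0$. Hence

$$y=\prod_a(1+\xi_a)-1-\prod_{\text{groups}}z ,$$

and $\kappa\ge(E|z|)^{s/s_0}-2\ge2^{(1/2-\eta)s}$. □

The next lemma says that random hashing averages out values that are not heavy. The partition in its proof is the density-restoring partition of [8].

**4.4 Lemma.** Let $Y:\{\pm1\}^d\to[-B,B]$ and $0<\theta<1$. Let $v=(v_1,\dots,v_d)$ be a random tuple with finitely many values, and let $\phi_1,\dots,\phi_d$ be independent uniformly random sign functions. Let $D(v)$ be the set of $a$ such that the value taken by $v_a$ has probability at least $\theta^{d+1}$. Then

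$$E_\phi\bigl|E_vY(\phi_1(v_1),\dots,\phi_d(v_d))\bigr|\le E_v\,E|Y_{D(v)}|+3B\sqrt{d\theta}.$$

*Proof.* We partition the sample space. While the remaining event $R$ has probability at least $\theta$, choose a maximal $D$ for which some $u$ has $\Pr[v_D=u\mid R]\ge\theta^{|D|}$, and remove the part $R\cap\{v_D=u\}$. The final remainder contributes at most $B\theta$.

Each part has probability at least $\theta^{d+1}$, so $D\subset D(v)$ on it, and $E|Y_D|\le E|Y_{D(v)}|$ by Jensen's inequality. By maximality, conditionally on the part, each value of each $v_a$ with $a\notin D$ has probability less than $\theta$.

On this part put $W(v)=Y(\phi(v))-Y_D(\phi(u))$. If $v$ and $v'$ differ in every coordinate outside $D$, then $E_\phi W(v)W(v')=0$. Two independent samples from the part fail to do so with probability at most $d\theta$. The average of $W$ over the part therefore has second moment at most $4B^2d\theta$. Summing over the parts proves the lemma. □

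**The reduction.** Suppose that $|\Gamma|\le T^2$, and let $L\ge1$ be an integer. Take $X$ from Section 3, with

$$\Lambda=kL+3,\qquad\theta=\frac{T^{-6L}}{9sL},\qquad\beta=\theta^{sL+1},\qquad r=N\,(T^3|\Gamma|)^L. \tag{4.2}$$

Put $I_a=\{i\mid a\in F_i\}$. A *test* $g$ consists of independent uniform points $S^1,\dots,S^L\in\Omega$ and independent random sign functions $\phi_{ja}$, for $j\le L$ and $a\le s$. It defines the linear function

$$c_g(\mu):=E_\mu\prod_{j=1}^Ly(\xi^j),\qquad \xi^j_a:=\phi_{ja}\bigl(P|_{\Phi(S^j,I_a)}\bigr).$$

Only the hyperplanes $t_i=S^j_i$, at most $kL$ in number, are involved. The rows of $C$ are given by $r$ independent tests.

**4.5 Proposition.** Assume (3.1) and put $\rho=4k^3K^4/T$. Each of the following holds with probability at least $0.95$.

(a) If the formula is satisfiable, then $\nu_1\ge r\kappa^L/2$.

(b) If it is unsatisfiable, then $\nu_1\le60\,r\rho^L$.

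*Proof.* (a) At the point given by a satisfying assignment, the signs $\xi^j_a$ are independent and uniform. So $|c_g|$ has mean $\kappa^L$ and second moment $|\Gamma|^L$. By Chebyshev's inequality the failure probability is at most $4/N$.

(b) We first bound the mean of $|c_g(\mu)|$ for a fixed $\mu\in X$. Take $G$ and $Q_w$ from Proposition 3.3, and put

$$D(w,S):=\{a\mid Q_w\text{ vanishes on }\Phi(S,I_a)\}.$$

This set is empty if $Q_w(S)\ne0$. It lies in some $F_i$ outside the exceptional event of Lemma 3.4(b). Thus (4.1) gives

$$E_S\,E|y_{D(w,S)}|\le2\,\frac{kK}T+T\,\frac{2k^3K^4}{T^2}\le\rho .$$

For fixed $S^1,\dots,S^L$, apply Lemma 4.4 with $d=sL$ and $B=T^{2L}$. Its error term is $T^{-L}$. Now adjoin $G$ to the family of hyperplanes. If $w=P|_G$ is not exceptional, the heavy coordinates of the $j$th factor lie in $D(w,S^j)$. The distribution of $w$ does not depend on the points $S^j$, and these points are independent. Therefore

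$$E_g|c_g(\mu)|\le\rho^L+\beta T^L+T^{-L}\le2\rho^L. \tag{4.3}$$

It remains to treat all $\mu$ at once. Assign each $\gamma\in\Gamma$ to the first $F_i$ containing it, so that $y=\sum_iy^{(i)}$. The value $y^{(i)}(\xi^j)$ depends on $P$ only through its restriction to $t_i=S^j_i$. Expanding the product gives

$$c_g(\mu)=\sum_\tau\sum_\sigma\mu_\tau(\sigma)\,u_{\tau\sigma}(g),\qquad u_{\tau\sigma}(g):=\prod_{j=1}^L\mathbf 1[S^j_{i_j}=\omega_j]\;y^{(i_j)}(\xi^j).$$

Here $\tau$ runs over the $(kT)^L$ sequences of hyperplanes $t_{i_j}=\omega_j$ with $\omega_j\in\Omega_{i_j}$. The index $\sigma$ runs over the at most $2^{2N}$ tuples of restrictions to them, and $\mu_\tau$ is their distribution. We have

$$|u_{\tau\sigma}|\le|\Gamma|^L,\qquad E_gu_{\tau\sigma}^2\le(|\Gamma|/T)^L.$$

Attach an independent random sign $\epsilon_g$ to each of the $r$ sampled tests. Symmetrization and the contraction principle [4, Chapter 11] give

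$$E\max_\mu\sum_g|c_g(\mu)|\le r\max_\mu E_g|c_g(\mu)|+2E\max_\mu\sum_g\epsilon_gc_g(\mu).$$

The last maximum is at most $\sum_\tau\max_\sigma\sum_g\epsilon_gu_{\tau\sigma}(g)$.

We use Bernstein's maximal inequality [4, Chapter 2]: the largest of $M$ sums, each of $r$ independent centered terms with variance at most $\varsigma^2$ and absolute value at most $B$, has mean at most $\sqrt{2r\varsigma^2\ln M}+(B/3)\ln M$. For each $\tau$ this is at most

$$2\sqrt{rN(|\Gamma|/T)^L}+N|\Gamma|^L\le3rT^{-2L}.$$

Together with (4.3), this yields

$$E\nu_1\le2r\rho^L+6r(k/T)^L\le3r\rho^L.$$

Markov's inequality completes the proof. □

*Proof of Theorem 4.1.* Fix a small $\eta>0$ and take the sets of Lemma 4.3. Put

$$T=2^{s/2},\qquad K=\lceil T^\eta\rceil,\qquad L=\lceil\sqrt K\rceil .$$

Since $k=O(s)$, we can choose $s=\Theta(\sqrt{\log N})$ so that $K^{k+1}\le N^{1/4}$. Both $\log(T/\beta)$ and $\log r$ are $N^{o(1)}$, so (3.1) holds. Moreover $\Lambda/K\to0$. Hence $X$ and $C$, including the tables of the sign functions, are constructed in time $2^{o(N)}$.

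Since $L=2^{\Theta(\sqrt{\log N})}$, we have $N=T^{o(L)}$, and therefore $r\le T^{(5+o(1))L}$. Also

$$\log\ell\le N\le(\log r)^{O(\log\log r)}=r^{o(1)}.$$

Because $\kappa\ge T^{1-2\eta}$, the two cases of Proposition 4.5 differ by a factor of at least

$$\frac1{120}\Bigl(\frac{\kappa T}{4k^3K^4}\Bigr)^L\ge T^{(2-6\eta-o(1))L}\ge r^{(2-6\eta)/5-o(1)}.$$

An algorithm with exponent less than $(2-6\eta)/5$, repeated to reduce its error, would thus decide satisfiability in time $2^{o(N)}$. As $\eta$ is arbitrary, the theorem follows. □

*Proof of Theorem 4.2.* Keep the same $T$, $K$ and $L$, but in the reduction take $s=k=1$ and $y=\xi_1$. Then $r=NT^{3L}$, and every $c_g(\mu)$ lies in $[-1,1]$. A satisfiable formula gives $\nu_1=r$. An unsatisfiable one gives, with probability at least $0.95$,

$$\nu_1\le60r(4K^4/T)^L=r^{2/3+4\eta/3+o(1)}. \qquad □$$

## 5. The intractability of bounding $\max_{x\in X}\|Cx\|_V$

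When the vertices of the unit ball may be chosen, the contributions of flats of every dimension can be made to cancel. Proposition 2.3 then has the optimal exponent.

**5.1 Theorem.** Under rETH, no exponent less than $1/2$ is attainable for $\|\cdot\|_V$ when $V$ is part of the input.

*Proof.* Let $k$ and $K$ be constants, and take $X$ from Section 3 with

$$\Lambda=4,\qquad T=\lfloor2^{N^{1/5}}\rfloor,\qquad r=(2^k-1)T^k,\qquad\beta=r^{-4}.$$

Condition (3.1) holds for large $N$. Index the rows by the pairs $(S,I)$, and choose an independent random sign function $\phi_{S,I}$ for each. Put

$$y(P)_{S,I}:=\phi_{S,I}\bigl(P|_{\Phi(S,I)}\bigr),\qquad(C\mu)_{S,I}:=E_\mu\,y(P)_{S,I}.$$

For a flat $\Psi$, let $y(P,\Psi)$ agree with $y(P)$ in the rows with $\Phi(S,I)\subset\Psi$, and be zero in the others. It depends only on $P|_\Psi$. Let $V$ consist of all these vectors, together with the coordinate vectors multiplied by $\lceil\sqrt r\rceil$. Then $\|\cdot\|_V\le\|\cdot\|_2$.

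For large $N$ the instance is constructed in time $2^{cN/K}$, with $c$ an absolute constant. The constants implied below may depend on $k$ and $K$.

*Satisfiable formulas.* Let $P$ encode a satisfying assignment, and put $f_{S,I}=(-1)^{|I|+1}y(P)_{S,I}$. Then $f^Ty(P)=T^k$.

Consider $f^Ty(P',\Psi)$, where $\Psi$ prescribes the coordinates in $J$. The rows on whose flats $P$ and $P'$ differ contribute independent signs. By Hoeffding's inequality, with probability $1-o(1)$ their sum is $O(\sqrt{rN})$ in absolute value for all $P'$ and $\Psi$. The other rows contribute

$$\sum_{S\in\Omega\cap\Psi}\ \sum_{I\supset J}(-1)^{|I|+1}\,\mathbf 1[P-P'\text{ vanishes on }\Phi(S,I)]. \tag{5.1}$$

Take the sets $E_i$ of Lemma 3.4(c) for $P-P'$, or empty sets if $P=P'$. If $S_i\notin E_i$ for some $i\notin J$, the inner terms cancel in pairs $I$, $I\cup\{i\}$. Only $O(1)$ points $S$ remain, so (5.1) is $O(1)$. Thus $|f^Tv|=O(\sqrt{rN})$ for all $v\in V$, and

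$$\nu\ge\|y(P)\|_V\ge c'\sqrt{r/N} \tag{5.2}$$

for a constant $c'>0$.

*Unsatisfiable formulas.* We first record a property of the sign functions. For $P,Q\in\mathcal P$, let $z(P,Q)$ be $y(P)$ with zeros placed in the rows on whose flats $Q$ vanishes. Call a list of $r$ pairs $(P_j,Q_j)$ *separated* if, in each row, the $P_j$ whose entries are not zeroed have distinct restrictions to the flat of that row.

For a fixed separated list, the coordinates of $\sum_jz(P_j,Q_j)$ are independent. Each is a sum $W$ of at most $r$ independent signs, so $E\exp(W^2/4r)\le\sqrt2$. Hence the inequality

$$\Bigl\|\frac1r\sum_jz(P_j,Q_j)\Bigr\|_2\le\sqrt{20N} \tag{5.3}$$

fails with probability at most $2^{r/2}e^{-5Nr}$. There are at most $2^{4Nr}$ lists. With probability $1-o(1)$, therefore, (5.3) holds for every separated list.

Now let $\mu\in X$ be arbitrary, with $G$ and $Q_w$ as in Proposition 3.3. Put $Q_w=1$ for exceptional $w$. Let $\chi_w(\Phi)$ be 1 if $Q_w$ vanishes on $\Phi$ and 0 otherwise, and define

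$$\alpha_w(\Phi(S,J)):=\sum_{\emptyset\ne I\subset J}(-1)^{|J|-|I|}\chi_w(\Phi(S,I)).$$

Möbius inversion gives $\chi_w(\Phi)=\sum_{\Psi\supset\Phi}\alpha_w(\Psi)$. By Lemma 3.4(c) and the same pairing as before, $\alpha_w(\Phi(S,J))=0$ unless $S_i\in E_i$ for all $i\in J$. So $\sum_\Psi|\alpha_w(\Psi)|=O(1)$. Row by row we have

$$C\mu=\sum_\Psi E_\mu\bigl[\alpha_w(\Psi)\,y(P,\Psi)\bigr]+\bar z,\qquad\bar z_{S,I}:=E_\mu\,z(P,Q_w)_{S,I},$$

where each expectation involves only $G$ and one further hyperplane. The sum over $\Psi$ has $V$-norm $O(1)$.

To bound $\bar z$, divide the rows into at most $kT$ groups, so that the flats of each group lie in one hyperplane $H$. For a given group, draw $r$ independent samples from the distribution for $\{G,H\}$. On the rows of this group, the sample average of $z(P,Q_w)$ has mean squared distance at most 1 from $\bar z$. The distance is therefore at most 2 with probability at least $3/4$.

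For nonexceptional $w$, the entries that are not zeroed come from restrictions that are not heavy. Thus, except with probability $(r+r^3)\beta=o(1)$, the sample is separated on the rows of the group. The argument for (5.3) applies unchanged to the rows of any one group, and the union bound absorbs the extra factor $kT$. We may therefore assume (5.3) for each group.

It follows that $\bar z$ has 2-norm $O(\sqrt N)$ on each group, and hence

$$\nu=O(\sqrt{TN}). \tag{5.4}$$

The bounds (5.2) and (5.4) differ by a factor $r^{1/2-1/(2k)-o(1)}$, and $\log\ell=O((\log r)^5)$. Given an algorithm with exponent less than $1/2$, choose $k$ so that it distinguishes the two cases. Then choose $K$ so that it runs in time $2^{\delta N}$, for the $\delta$ of rETH. This is a contradiction. □
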